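# Rank Is Enough: Minimax Regret for Evaluation Aggregation Under Levels of Expertise

Claude

*Autonomous unpublished manuscript*

***Abstract*—In peer review and crowdsourced labeling, one often knows which evaluators are more expert, but not how accurate any of them is. We prove that this ordinal information suffices to match an oracle that knows every accuracy, however the evaluators are assigned to questions. With $m$ questions and $K\ge2$ ordered levels of expertise, the minimax regret against the oracle is $\min\{(K/m)^{1/4},m^{-1/5}\}$, up to factors polylogarithmic in $m$ and the panel size. A polynomial-time estimator attains this rate. It needs no gold labels and no identifiability condition, and each evaluator may have a separate level and answer only one question. For one expert and two non-experts per question, the rate is $(\log m/m)^{1/4}$ up to constants. We also show that the marginal maximum likelihood estimator (MLE) and the plug-in estimator of Rastogi, Stelmakh, Shah and Balakrishnan are asymptotically inadmissible.**

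***Index Terms*—crowdsourcing, minimax regret, admissibility, MLE**

## I. Introduction

Many decisions are made by pooling the opinions of a few people of unequal skill. A program chair knows which reviewers are senior, and a labeling platform knows the approval ratings of its workers. Such information ranks the evaluators. It does not say whether two junior reviewers should outvote a senior one. That depends on their accuracies, which must be inferred without seeing a correct answer.

The assignment of evaluators is rarely designed for this inference. Panels are small and are formed by topic, cost and availability. If expertise is recorded on a fine scale, no level need appear twice. The unknown accuracies then outnumber the questions, and cannot in general be estimated.

The standard model for aggregation is due to Dawid and Skene [5], and Oyama et al. [11] extend it to levels of confidence. When the accuracies are known, a weighted majority vote is optimal [10]. Its weights can be learned from gold labels [1], or without them when each worker answers many questions and the crowd is sufficiently informative [2], [3], [6], [17]. For random assignments, message passing needs an order-optimal number of labels per question [8]. Ma et al. [9] study the regret that we consider, for a fixed set of workers under general assignments. They show that learning requires the interaction graph of the workers to be non-bipartite, and their finite-sample bounds depend on its spectrum. Shah, Balakrishnan and Wainwright [15] use a known ordering of randomly assigned workers, in a richer model. They attain the global minimax risk for a weighted loss up to logarithmic factors, a guarantee that does not imply vanishing regret.

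Our starting point is the work of Rastogi, Stelmakh, Shah and Balakrishnan [12]. For one expert and two non-experts per question, they show that maximizing the likelihood jointly over answers and accuracies is asymptotically inadmissible, by comparison with a plug-in estimator. They ask whether that estimator is optimal, and what the optimal estimator under levels of expertise is in general.

We answer the first question in the negative, and the second in the minimax sense, up to logarithmic factors. Our main result is that one polynomial-time estimator has regret at most of order

$$\min\{(K/m)^{1/4},\,m^{-1/5}\}\,\log^4(3md)$$

for every assignment with at most $d$ evaluators per question, and for all accuracies consistent with the order. Neither exponent can be improved. The number of levels therefore stops mattering once it exceeds $m^{1/5}$. To our knowledge, this is the first guarantee of vanishing regret that is uniform over both assignments and accuracies. Without the order, no such guarantee is possible.

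## II. Problem Setup

There are $m$ questions with unknown correct answers $x^*\in\{-1,1\}^m$. Question $i$ goes to a *panel* of $d_i\in[d]$ evaluators, with known levels $\ell_{i1}\ge\dots\ge\ell_{id_i}$ in $[K]$. We call this array of levels the *assignment*. It is arbitrary. The levels have unknown *reliabilities*

$$0\le\theta^*(1)\le\dots\le\theta^*(K)\le1 .$$

The evaluations $y_{ij}\in\{-1,1\}$ are independent, with

$$\mathbb P(y_{ij}=x_i^*)=\tfrac12\big(1+\theta^*(\ell_{ij})\big).$$

The setting of [12] is the *two-level design*, in which every panel has levels $(2,1,1)$.

We write $\|\cdot\|$ for the Euclidean norm, TV for total variation distance, and $a_{j:}$ for $(a_j,a_{j+1},\dots)$. The symbols $\lesssim$, $\gtrsim$, $O(\cdot)$, $c$ and $C$ involve only positive universal constants.

**Oracle:** For a panel with reliabilities $\theta\in[0,1]^n$, let $Q_\theta(y)=\prod_j(1+\theta_jy_j)/2$. A *rule* is an odd map $f:\{-1,1\}^n\to\{-1,1\}$. Whatever the correct answer, its error probability is $r_\theta(f)=Q_\theta(f=-1)$. This is minimized by the weighted majority vote

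$$f_\theta(y)=\operatorname{sign}\big(Q_\theta(y)-Q_\theta(-y)\big),$$

where ties go to $y_1$. The minimum is $r^*_\theta=\frac12\sum_y\min\{Q_\theta(y),Q_\theta(-y)\}$. The oracle risk $R^*$ is the average of $r_\theta^*$ over the $m$ panels.

**Evaluation metric:** The risk and regret of a possibly randomized estimator $\widehat x$ are

$$R(\widehat x)=\mathbb E\Big[\frac1m\sum_{i=1}^m\mathbb I(\widehat x_i\ne x_i^*)\Big],\qquad \operatorname{Reg}(\widehat x)=R(\widehat x)-R^* .$$

The minimax regret of an assignment is $\inf_{\widehat x}\sup_{\theta^*,x^*}\operatorname{Reg}(\widehat x)$. Let $\mathcal M(m,K,d)$ be its largest value over all assignments.

Call an estimator *neutral* if flipping all evaluations of one question flips its answer to that question and changes nothing else. The risk of a neutral estimator does not depend on $x^*$. Since the oracle is Bayes for uniformly random $x^*$, neutral estimators have nonnegative regret. All the specific estimators discussed here are neutral when ties are broken symmetrically. (Other estimators can exploit an imbalance in $x^*$ [13]. Our lower bounds cover them too.)

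**Marginal MLE:** The estimator studied in [12] maximizes over the answers. The marginal MLE averages over them instead, as the EM algorithm does. It maximizes, over ordered reliabilities, the product over panels of

$$P_\theta(y)=\tfrac12\big(Q_\theta(y)+Q_\theta(-y)\big),$$

and then applies the fitted weighted majority votes.

## III. Main Result

We first construct the estimator, then state the results and outline the argument. Section IV contains the complete proofs.

### A. Proposed estimator

On each question the estimator either takes a weighted vote with estimated reliabilities $a$, or *defers* to the most expert evaluator by using the rule $y\mapsto y_1$. The following lemma bounds the cost of each choice.

**Lemma 1.** *Let $\theta,a\in[0,1]^n$ and $\sigma=\|a_{2:}\|$.*

*(a) $\operatorname{TV}(Q_\theta,Q_a)\le(1+\|a\|)\,\|\theta-a\|$.*

*(b) If $\theta$ is nonincreasing, deferring has error probability at most $r^*_\theta+\|\theta_{3:}\|$.*

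*(c) If $a_1>0$, then*
$$r_\theta(f_a)-r_\theta^*\le2(1+\sigma)\|\theta_{2:}-a_{2:}\|+|\theta_1-a_1|\min\{1,\sigma/a_1\}.$$

**Reweighted descent:** Discard unused levels, so that $K\le md$. Set

$$L=\log(3md),\qquad \varepsilon=\Big(\frac{\min\{K,m^{1/5}\}}{m}\Big)^{1/4},\qquad\Lambda=\varepsilon\lceil2L/\varepsilon\rceil\in[2L,3L].$$

We work with log-reliabilities. Let $U$ be the set of nondecreasing vectors in $[-\Lambda,0]^K$, and let $V=U\cap(\varepsilon\mathbb Z)^K$.

Fix $v\in V$ and a question $i$, and put $a_j=\exp v(\ell_{ij})$. Let $n$ be the first index with $\sum_{j\le n}a_j^2\ge3L$, or $n=d_i$ if there is none. Only the first $n$ evaluators are used. Write $a=(a_1,\dots,a_n)$, so that $\|a\|^2\le3L+1$, and define

$$\rho=\|a_{3:}\|,\qquad\omega_{jk}=\frac1k+\mathbb I(j\le2<k)\,\frac{(a_j+\rho)\,a_k}{\rho^2+\varepsilon^2}\quad(1\le j<k\le n).\tag{1}$$

We suppress the dependence of $n,a,\rho,\omega$ on $(i,v)$. With $e_1,\dots,e_K$ the standard basis, let

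$$G(v)=\sum_{i=1}^m\sum_{j<k\le n}\omega_{jk}\,(a_ja_k-y_{ij}y_{ik})\,(e_{\ell_{ij}}+e_{\ell_{ik}}).$$

> **Algorithm 1: The deferring estimator.**
>
> **Input:** The assignment and the evaluations, with questions numbered so that $\ell_{11}\ge\ell_{21}\ge\dots\ge\ell_{m1}$.
>
> (1) Set $N=3md$, $T=N^8$ and $u^1=0$. For $t=1,\dots,T$, let $v^t=\varepsilon\lfloor u^t/\varepsilon\rfloor$, and let $u^{t+1}$ be the Euclidean projection of $u^t-N^{-4}G(v^t)$ onto $U$.
>
> (2) Call each pair $(i,t)$ a *case*, with $n,a,\rho$ computed from $(i,v^t)$. Mark every case with $\rho<\varepsilon$.
>
> (3) Place each remaining case in stratum $g=\lceil\log_2(a_1+\rho)\rceil$. List each stratum in increasing order of $i$, and then of $t$. In each list, mark the longest initial segment whose values of $\rho$ sum to at most $Tm\varepsilon L^3$.
>
> **Output:** Draw $t$ uniformly from $[T]$. Set $\widehat x_{\mathrm{DEF},i}=y_{i1}$ if $(i,t)$ is marked, and $\widehat x_{\mathrm{DEF},i}=f_a(y_{i1},\dots,y_{in})$ otherwise.

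The projection is an isotonic regression followed by clipping, so the running time is polynomial in $md$.

Descent on agreement residuals in logarithmic coordinates appears in the exponentiated gradient method of [9], and is related to the GLMtron [7]. Restricting a vote to the best-ranked evaluators appears in [15]. The weights (1) and the marking steps are what make a uniform guarantee possible.

### B. Minimax regret and inadmissibility

*a) Negative results:* The first theorem applies to every estimator.

**Theorem 1.** *For all $m\ge2$, $K\ge2$ and $d\ge3$,*
$$\mathcal M(m,K,d)\gtrsim\Big(\frac{\min\{K,m^{1/5}\}+\log m}{m}\Big)^{1/4}.$$
*The two-level design alone has minimax regret $\gtrsim(\log m/m)^{1/4}$.*

The next theorem shows that two natural replacements for the joint MLE can have regret that does not vanish.

**Theorem 2.** *The following hold for every sequence of correct answers.*

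*(a) Suppose every panel has levels $(3,2,1)$ and reliabilities $(\theta_1,\theta_2,0)$, with $\theta_1>\theta_2>0$. Then the marginal MLE has $\liminf_{m\to\infty}\operatorname{Reg}\ge(\theta_1-\theta_2)/16$.*

*(b) In the two-level design with reliabilities $(\theta_1,0,0)$, the plug-in estimator of [12] has $\liminf_{m\to\infty}\operatorname{Reg}\ge\theta_1/32$.*

**Remark 1.** Both examples lie on the boundary of the parameter space, where the lowest level guesses at random. By part (b), the step in [12] asserting that the plug-in estimator selects the better rule with high probability needs the non-experts to be strictly better than chance.

*b) Positive results:* Our main theorem matches Theorem 1 up to a polylogarithmic factor.

**Theorem 3.** *For all $m,K,d$, every assignment, and all $\theta^*$ and $x^*$,*
$$\operatorname{Reg}(\widehat x_{\mathrm{DEF}})\lesssim\min\Big\{\Big(\frac Km\Big)^{1/4},\ m^{-1/5}\Big\}\log^4(3md).$$

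Consequently, if $\log d=o(m^{1/20})$, every neutral estimator $\widehat x$ satisfies $R(\widehat x_{\mathrm{DEF}})\le R(\widehat x)+o(1)$, uniformly over assignments and parameters. Together with Theorem 2, this shows that the marginal MLE and the plug-in estimator are asymptotically inadmissible in the sense of [12].

**Remark 2.** The order is essential. Suppose one perfect evaluator and one random guesser answer every question, and we do not know which is which. For uniform $x^*$, the data have the same law under both possibilities. The evaluators disagree on half the questions on average, so every estimator has worst-case regret at least $1/4$.

In the two-level design, a simpler estimator attains the lower bound, including its logarithm.

**Theorem 4.** *In the two-level design with $m\ge2$, let $\widehat\alpha$ and $\widehat\beta$ be the averages of $y_{i2}y_{i3}$ and $y_{i1}y_{i2}$. Use majority vote on all questions if*
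$$2\widehat\alpha-\widehat\beta(1+\widehat\alpha)>5\sqrt{2\log m/m},$$
*and otherwise defer on all questions. This estimator has regret $\lesssim(\log m/m)^{1/4}$ for all $\theta^*$ and $x^*$.*

### C. Proof sketch for Theorem 1 and Theorem 3

*a) Negative result:* Consider two good evaluators and a third of small reliability $r$. Whether the third should break ties depends on whether the first two differ by about $r$. This difference changes the law of the data by only $r^2$, so detecting it takes $r^{-4}$ questions. A monotone sequence has room for about $\min\{K,1/r\}$ independent differences of this size. Solving $mr^4=\min\{K,1/r\}$ gives both exponents.

*b) Positive result:* The proof has three steps.

*Step 1.* We define a weighted discrepancy $D$ between the fitted and true agreement rates of a panel. Because of the order, $D$ always controls the reliabilities from the third evaluator onward. If these are weak, deferring is nearly optimal. Otherwise $D$ controls the regret of the weighted vote, unless the top evaluator is badly underestimated.

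*Step 2.* The inner product of $G(v^t)$ with the current error is at least a multiple of the total discrepancy, up to noise. This holds even though the weights change with $v^t$. Projected descent therefore makes $D$ small on average.

*Step 3.* The cases with a badly underestimated top evaluator form an initial segment of each stratum, and deferring on all of them is cheap. The algorithm marks a segment long enough to contain them.

## IV. Proofs

### A. Proof of Lemma 1

(a) At most $4\|a\|^2$ coordinates have $a_j>1/2$. Their contribution to the total variation is at most $\frac12\sum|\theta_j-a_j|\le\|a\|\|\theta-a\|$. On the other coordinates, the Kullback–Leibler divergence is at most $\sum(\theta_j-a_j)^2/(1-a_j^2)\le\frac43\|\theta-a\|^2$. Pinsker's inequality completes the bound.

(b) Deferring is optimal for $(\theta_1,\theta_2,0,\dots,0)$, and its error probability depends only on $\theta_1$. By (a), setting $\theta_{3:}$ to zero changes the error probability of any rule by at most $\|\theta_{3:}\|$.

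(c) By (a), replacing $\theta_{2:}$ by $a_{2:}$ changes the left side by at most the first term on the right. So assume $\theta_{2:}=a_{2:}$. With $Q=Q_{a_{2:}}$, define

$$M(w)=\frac{Q(-w)+Q(w)}2,\qquad X(w)=\frac{Q(-w)-Q(w)}{2M(w)}\quad\text{where }M(w)>0 .$$

For any rule $f$, oddness gives

$$r_\theta(f)=\frac{1-\theta_1}2+\mathbb E_M\big[(\theta_1-X)\,\mathbb I(f(1,w)=-1)\big].$$

Also $f_a(1,w)=-1$ exactly when $X>a_1$, and $f_\theta(1,w)=-1$ exactly when $X>\theta_1$. The excess error is thus the integral of $|X-\theta_1|$ over the event $\theta_1<X\le a_1$ or $a_1<X\le\theta_1$. On either event,

$$|X-\theta_1|\le|\theta_1-a_1|\min\{1,X/a_1\}.$$

Finally, $\mathbb E_M\max\{X,0\}=\frac12\operatorname{TV}(Q,Q(-\,\cdot))\le\operatorname{TV}(Q,Q_0)\le\sigma$ by (a). ∎

### B. The discrepancy of one panel

Let $\theta,a\in(0,1]^n$ be nonincreasing. Take $\rho,\omega$ from (1) and $\sigma=\|a_{2:}\|$. Define

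$$\Delta_j=\log\frac{a_j}{\theta_j},\quad s_{jk}=\Delta_j+\Delta_k,\quad\phi_{jk}=(a_ja_k-\theta_j\theta_k)s_{jk},\quad D=\sum_{j<k}\omega_{jk}\phi_{jk}.$$

Let $\kappa(s)=\min\{1,|s|\}$, which is subadditive. Since $\frac12\kappa(s)\le1-e^{-|s|}\le\kappa(s)$,

$$\phi_{jk}\ge\tfrac12\max\{a_ja_k,\theta_j\theta_k\}\,|s_{jk}|\,\kappa(s_{jk})\ge\tfrac12\max\{a_ja_k,\theta_j\theta_k\}\,\kappa(s_{jk})^2.\tag{2}$$

Writing $b_j=\max\{a_j,\theta_j\}$, we also have $|\theta_j-a_j|\le b_j\kappa(\Delta_j)$.

**Lemma 2.** *(a) We always have $\|\theta_{3:}-a_{3:}\|\lesssim\sqrt D$.*

*If $\rho\ge\varepsilon$, then the following also hold.*

*(b) $|\theta_2-a_2|\lesssim\sqrt D$.*

*(c) If $\theta_1>2(a_1+\rho)$, then $\rho\lesssim\sqrt D$.*

*(d) If $\theta_1\le4(a_1+\rho)$, then $|\theta_1-a_1|\min\{1,\sigma/a_1\}\lesssim\sqrt D$.*

*Proof.* For $j<k<l$ and $h\in\{j,k,l\}$, the number $2\Delta_h$ is a signed sum of $s_{jk},s_{jl},s_{kl}$. Hence

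$$\kappa(\Delta_h)^2\le3\big(\kappa(s_{jk})^2+\kappa(s_{jl})^2+\kappa(s_{kl})^2\big).\tag{3}$$

(a) Both vectors are nonincreasing, so the maximum in (2) is at least $b_l^2$ for each of these three pairs. Thus

$$b_l^2\kappa(\Delta_l)^2\le6(\phi_{jk}+\phi_{jl}+\phi_{kl}).$$

Average over the $\binom{l-1}2$ pairs $j<k<l$, and sum over $l\ge3$. A given $\phi_{jk}$ receives weight at most $\sum_{l>k}\binom{l-1}2^{-1}\le2/(k-1)$ from triples whose largest index exceeds $k$. It receives at most $2/(k-1)$ from triples whose largest index is $k$. Since $4/(k-1)\le8\omega_{jk}$,

$$\sum_{l\ge3}b_l^2\kappa(\Delta_l)^2\le48D.\tag{4}$$

This proves (a).

From now on $\rho\ge\varepsilon$. The numbers $q_l=a_l^2/\rho^2$, for $l\ge3$, sum to one, and (1) gives

$$2D\ge\phi_{12}+\sum_{j=1}^2(a_j+\rho)\sum_{l\ge3}q_l\frac{\phi_{jl}}{a_l}.\tag{5}$$

By (2) and (5), we have $a_2^2\kappa(s_{12})^2\lesssim D$, and $a_j^2\sum_lq_l\kappa(s_{jl})^2\lesssim D$ for $j=1,2$. Averaging (3) over the triples $(1,2,l)$ with weights $q_l$ yields

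$$a_2\,\kappa(\Delta_j)\lesssim\sqrt D\qquad(j=1,2).\tag{6}$$

(b) If $\theta_2\le4a_2$, the claim follows from (6). Suppose $\theta_2>4a_2$. It suffices to show $\theta_2^2\lesssim D$. If $|s_{12}|>\log2$, this follows from $\phi_{12}\gtrsim\theta_1\theta_2$.

Otherwise $a_1/\theta_1\ge\theta_2/(2a_2)>2$, and in particular $a_1\ge\theta_2$. For each $l\ge3$ there are two possibilities.

- If $|s_{1l}|>\log2$, then $a_1\phi_{1l}/a_l\gtrsim a_1^2\ge\theta_2^2$.
- If $|s_{1l}|\le\log2$, then $\theta_l/a_l\ge a_1/(2\theta_1)\ge\theta_2/(4a_2)>1$. Hence $s_{2l}<-1$, and $a_2\phi_{2l}/a_l\ge a_2\theta_2\theta_l/(2a_l)\ge\theta_2^2/8$.

Substituting in (5) proves (b).

(c), (d) We first show that

$$\min\{b_1,\rho\}\,\kappa(\Delta_1)\lesssim\sqrt D.\tag{7}$$

If $\rho\le4\|\theta_{3:}-a_{3:}\|$, this follows from (a). Otherwise the set $J=\{l\ge3:\theta_l\ge a_l/2\}$ satisfies

$$\sum_{l\notin J}q_l\le4\|\theta_{3:}-a_{3:}\|^2/\rho^2\le1/4 .$$

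For $l\in J$, (2) gives $\phi_{1l}/a_l\ge b_1\kappa(s_{1l})^2/4$. So $\rho b_1\sum_{l\in J}q_l\kappa(s_{1l})^2\lesssim D$ by (5). Also $\rho^2\sum_lq_l\kappa(\Delta_l)^2\lesssim D$ by (4). Now average the inequality $\kappa(\Delta_1)^2\le2\kappa(s_{1l})^2+2\kappa(\Delta_l)^2$ over $J$ with weights $q_l$. This gives (7).

Since $\sigma\le a_2+\rho$, (6) and (7) imply

$$\min\{b_1,\sigma\}\,\kappa(\Delta_1)\lesssim\sqrt D.$$

Under the hypothesis of (c), $\kappa(\Delta_1)\ge\log2$ and $\min\{b_1,\sigma\}\ge\rho$. Under that of (d), $b_1\le4(a_1+\sigma)$, so $b_1\min\{1,\sigma/a_1\}\le\min\{b_1,8\sigma\}$. Both claims follow. ∎

### C. The descent makes the discrepancy small

Assume in this subsection that $\theta^*\ge e^{-\Lambda}$, so that $u^*=\log\theta^*\in U$. For $v\in V$, let $D_i(v)$ be the discrepancy of question $i$, with $a$ as in Section III-A and $\theta=(\theta^*(\ell_{ij}))_{j\le n}$. Put $\mathcal D(v)=\sum_iD_i(v)$.

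The grid $V$ has $\binom{K+\Lambda/\varepsilon}{K}$ elements. The definition of $\varepsilon$ gives $\varepsilon\ge m^{-1/4}$ and $1\le\min\{K,1/\varepsilon\}\le m\varepsilon^4$. Therefore

$$\log|V|\le\min\{K,\Lambda/\varepsilon\}\log(K+\Lambda/\varepsilon)\lesssim L^2m\varepsilon^4.\tag{8}$$

**Lemma 3.** *With probability at least $1-1/m$, we have $\frac1T\sum_{t=1}^T\mathcal D(v^t)\lesssim L^5m\varepsilon^2$.*

*Proof.* For $v\in V$ and $w\in U$, define

$$s_{jk}(w)=(w-u^*)(\ell_{ij})+(w-u^*)(\ell_{ik}),$$
$$Z(v,w)=\sum_i\sum_{j<k\le n}\omega_{jk}\,s_{jk}(w)\,(y_{ij}y_{ik}-\theta_j\theta_k),$$

where $n$ and $\omega$ are computed from $(i,v)$. Note that $s_{jk}(v)=s_{jk}$ and $|s_{jk}(w)|\le6L$.

*Step 1: the noise of one question.* Fix $v,w\in V$ with $0\le w-v\le\varepsilon$ coordinatewise. Fix $i$, and write $D=D_i(v)$ and $A_{jk}=\omega_{jk}s_{jk}(w)$. Norms of arrays are Euclidean norms over $j<k$.

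Split $\omega=\omega'+\omega''$, where $\omega''_{jk}=\mathbb I(j\le2<k)\,a_ja_k/(\rho^2+\varepsilon^2)$. Directly from (1),

$$\|\omega'\|^2\lesssim L,\qquad\|\omega''\|^2\le\varepsilon^{-2},\qquad\sum_{j<k}\omega_{jk}a_ja_k\le\|\omega'\|\|a\|^2+2\lesssim L^2.\tag{9}$$

The first inequality in (2) gives $a_ja_ks_{jk}^2\le12L\phi_{jk}$. Hence $(\omega''_{jk}s_{jk})^2\le12L\,\omega_{jk}\phi_{jk}/\varepsilon^2$. Using $|s_{jk}(w)|\le\min\{6L,|s_{jk}|+2\varepsilon\}$, we obtain

$$\|A\|^2\lesssim\min\{L^3+LD/\varepsilon^2,\ L^3/\varepsilon^2\}.\tag{10}$$

Lemma 2(a) gives $1+\|\theta\|^2\lesssim L+D$. Multiply $L$ by the first bound in (10), and $D$ by the second, to get

$$(1+\|\theta\|^2)\|A\|^2\lesssim L^4+L^3D/\varepsilon^2.\tag{11}$$

Write $x_i^*y_{ij}=\theta_j+\xi_j$. The $\xi_j$ are independent, centered and bounded by 2. The contribution of question $i$ to $Z(v,w)$ is

$$Z_i=\sum_{j<k}A_{jk}\xi_j\xi_k+\sum_{j<k}A_{jk}(\theta_j\xi_k+\theta_k\xi_j).$$

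The Hanson–Wright inequality [14] states that the first sum exceeds $z\|A\|$ in absolute value with probability at most $2e^{-c\min\{z,z^2\}}$. That sum is therefore centered and sub-exponential with scale $O(\|A\|)$. The second sum is linear in $\xi$, with coefficient vector of norm at most $2\|A\|\|\theta\|$. Hoeffding's lemma and the Cauchy–Schwarz inequality give

$$\log\mathbb Ee^{\lambda Z_i}\lesssim\lambda^2(1+\|\theta\|^2)\|A\|^2\qquad\text{whenever }0\le\lambda\|A\|\le c.$$

*Step 2: a uniform bound on the noise.* Take $\lambda=c_0\varepsilon^2/L^3$, with $c_0$ a small universal constant. This is permitted by (10). By (11) and independence across questions,

$$\log\mathbb Ee^{\lambda Z(v,w)}\le\lambda\big(\tfrac14\mathcal D(v)+Lm\varepsilon^2\big).$$

By (8), $\lambda^{-1}\log(m|V|^2)\lesssim L^5m\varepsilon^2$. Markov's inequality and a union bound show that, with probability at least $1-1/m$,

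$$Z(v,w)\le\tfrac14\mathcal D(v)+CL^5m\varepsilon^2\tag{12}$$

for all pairs considered in Step 1. We work on this event.

Let $u\in U$ and $v=\varepsilon\lfloor u/\varepsilon\rfloor$. For $z\in[0,1)$, the vector $w^z=\varepsilon\lfloor u/\varepsilon+z\mathbf 1\rfloor$ lies in $V$ and satisfies $0\le w^z-v\le\varepsilon$. Moreover $u=\int_0^1w^z\,dz$. Since $Z(v,\cdot)$ is affine, (12) also holds with $u$ in place of $w$.

*Step 3: the drift.* For such $u$ and $v$,

$$\langle G(v),u-u^*\rangle=\sum_i\sum_{j<k\le n}\omega_{jk}(a_ja_k-\theta_j\theta_k)s_{jk}(u)-Z(v,u).$$

We have $|s_{jk}(u)-s_{jk}|\le2\varepsilon$. If $|s_{jk}|\ge4\varepsilon$, then $2\varepsilon|a_ja_k-\theta_j\theta_k|\le\phi_{jk}/2$. If not, then $|a_ja_k-\theta_j\theta_k|\lesssim\varepsilon a_ja_k$. In both cases,

$$(a_ja_k-\theta_j\theta_k)s_{jk}(u)\ge\tfrac12\phi_{jk}-C\varepsilon^2a_ja_k .$$

With (9) and (12), this gives, for every $t$,

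$$\langle G(v^t),u^t-u^*\rangle\ge\tfrac14\mathcal D(v^t)-CL^5m\varepsilon^2.\tag{13}$$

*Step 4: telescoping.* We use the standard argument for online gradient descent [18]. Since $\omega_{jk}\le2/\varepsilon$, we have $\|G(v)\|\le4md^2/\varepsilon\le N^2$. Also $\|u^1-u^*\|^2\le9KL^2\le N^4$. Projection onto $U$ does not increase the distance to $u^*$, so

$$\|u^{t+1}-u^*\|^2\le\|u^t-u^*\|^2-2N^{-4}\langle G(v^t),u^t-u^*\rangle+N^{-4}.$$

Summing over $t\le T=N^8$ shows that the average of the left side of (13) is at most $1\le m\varepsilon^2$. ∎

### D. Proof of Theorem 3

We must show that the regret is $O(\varepsilon L^4)$. We may assume that $L$ exceeds any fixed constant, since otherwise $\varepsilon L^4\gtrsim1$. We may also assume that $\theta^*\ge e^{-\Lambda}$. Indeed, raising smaller reliabilities to this value changes the law of the data by at most $mde^{-\Lambda}\le1/m$ in total variation. It therefore changes both $R$ and $R^*$ by at most $1/m$.

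*Step 1: reuse of the data.* For each $t$, the $m$ rules applied by the algorithm are determined by $v^t$ and by one cutoff in $\{0,\dots,m\}$ per stratum. There are $O(L)$ possible strata, since $\varepsilon\le a_1+\rho\le1+\sqrt{3L+1}$ for every case placed in one. By (8), the list of rules belongs to a deterministic family of log-cardinality $O(L^2m\varepsilon^4)$.

For a fixed list, errors on different questions are independent. By Hoeffding's inequality and a union bound, with probability at least $1-1/m$, every list in the family has a fraction of errors within $O(L\varepsilon^2)$ of its average error probability.

Define the *excess* of a case as the error probability of its rule, regarded as fixed, minus that of the oracle on the full panel. It now suffices to bound the average excess of the $mT$ cases on the event of Lemma 3. On that event, the Cauchy–Schwarz inequality gives

$$\frac1{mT}\sum_{i,t}\sqrt{D_i(v^t)}\lesssim\varepsilon L^{5/2}.\tag{14}$$

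*Step 2: marked cases.* If $n=d_i$, Lemmas 1(b) and 2(a) bound the excess of deferring by $\rho+C\sqrt D$. If $n<d_i$, then $\rho^2\ge3L-2\ge1$, so the same bound is trivial.

The values of $\rho$ over the marked cases sum to at most $Tm\varepsilon+O(L)\cdot Tm\varepsilon L^3$. By (14), marked cases contribute $O(\varepsilon L^4)$ to the average excess.

*Step 3: dangerous cases are marked.* Call a case in stratum $g$ *dangerous* if $\theta_1>2^{g+1}$. Since $\theta_1=\theta^*(\ell_{i1})$ is nonincreasing in $i$, the dangerous cases form an initial segment of their stratum.

Each dangerous case has $\theta_1>2(a_1+\rho)$, so $\rho\lesssim\sqrt D$ by Lemma 2(c). By (14), their values of $\rho$ sum to $O(Tm\varepsilon L^{5/2})$. This is at most $Tm\varepsilon L^3$ because $L$ is large. Thus every dangerous case is marked.

*Step 4: unmarked cases.* An unmarked case has $\rho\ge\varepsilon$ and $\theta_1\le2^{g+1}<4(a_1+\rho)$. Lemma 1(c) and parts (a), (b), (d) of Lemma 2 give

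$$r_\theta(f_a)-r_\theta^*\lesssim\sqrt{LD}.$$

If $n=d_i$, this bounds the excess.

If $n<d_i$, the oracle sees more evaluators, so we also bound $r^*_\theta$ itself. Here $\sigma^2\ge3L-1\ge2L$. Bounding each minimum in the formula for $r^*$ by a geometric mean gives

$$r^*_{a_{2:}}\le\prod_{j\ge2}\sqrt{1-a_j^2}\le e^{-\sigma^2/2}\le1/m.$$

By Lemma 1(a) and parts (a), (b) of Lemma 2,

$$r^*_\theta\le r^*_{\theta_{2:}}\le r^*_{a_{2:}}+\operatorname{TV}(Q_{\theta_{2:}},Q_{a_{2:}})\le1/m+C\sqrt{LD}.$$

So the excess is always $O(1/m+\sqrt{LD})$. By (14), unmarked cases contribute $O(\varepsilon L^3)$ to the average. ∎

### E. Proof of Theorem 1

The remaining proofs concern panels of three evaluators, with $\theta_1\ge\theta_2\ge\theta_3$. For such panels,

$$P_\theta(y)=\frac18\Big(1+\sum_{j<k}\theta_j\theta_ky_jy_k\Big),\qquad Q_\theta(y)-Q_\theta(-y)=\frac14\Big(\sum_j\theta_jy_j+\prod_j\theta_jy_j\Big).$$

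Let $S=\{\pm(1,-1,-1)\}$ and

$$\gamma=\theta_1-\theta_2-\theta_3+\theta_1\theta_2\theta_3 .$$

Outside $S$, the difference $Q_\theta(y)-Q_\theta(-y)$ is zero or has the sign of $y_1$. On $S$ it equals $y_1\gamma/4$. Thus $f_\theta$ defers if $\gamma\ge0$ and is majority vote if $\gamma<0$. Moreover,

$$r_\theta(\text{majority})-r_\theta(\text{defer})=\gamma/4.\tag{15}$$

Draw $x^*$ uniformly. The vectors $y_i$ are then independent with laws $P_\theta$, and the oracle is Bayes. Fix an estimator. Let $\psi_i\in[0,1]$ be the probability that it outputs $-y_{i1}$ on question $i$ when $y_i$ is uniform on $S$. This is a function of the evaluations of the other questions. The excess Bayes risk on question $i$ is at least

$$\tfrac14\gamma\,\mathbb E\psi_i\ \text{ if }\gamma\ge0,\qquad\tfrac14|\gamma|\,(1-\mathbb E\psi_i)\ \text{ if }\gamma<0.\tag{16}$$

*The two-level design.* Let $r=\frac12(\log m/m)^{1/4}$. Compare $\theta^0=(r,r,r)$, which has $\gamma\le-3r/4$, with $\theta^1=(1,0,0)$, which has $\gamma=1$.

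The law $P_{\theta^1}$ is uniform. Under $\theta^1$, the likelihood ratio of the other $m-1$ questions therefore has second moment $(1+3r^4)^{m-1}\le m^{3/16}\le1/r$. By the Cauchy–Schwarz inequality, $(\mathbb E_0\psi_i)^2\le\mathbb E_1\psi_i/r$.

So either $\mathbb E_0\psi_i\le1/2$ or $\mathbb E_1\psi_i\ge r/4$. By (16), the two excess risks sum to at least $r/16$ for every $i$. The minimax regret is therefore at least $r/32$. This proves the second claim, and also the first when $K=2$.

*Many levels.* Suppose $K\ge3$. Put

$$k=\min\{\lfloor(K-1)/2\rfloor,\lfloor m^{1/5}\rfloor\},\qquad r=c_1(k/m)^{1/4}\le c_1/k,$$

with $c_1$ a small universal constant. Split the questions into $k$ groups of size at most $2m/k$. Give the panels in group $h$ the levels $(2h+1,2h,1)$.

Let $z_h=2^{h/k}/4\in(1/4,1/2]$. For $\nu\in\{0,1\}^k$, set

$$\theta^*(1)=r,\qquad\theta^*(2h)=z_he^{-4r\nu_h},\qquad\theta^*(2h+1)=z_he^{4r\nu_h},$$

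and give any higher levels reliability one. For small $c_1$ we have $8r\le(\log2)/k$, and all these sequences are nondecreasing and lie in $[0,1]$.

In group $h$, if $\nu_h=0$ then $\gamma=-r(1-z_h^2)\le-3r/4$. If $\nu_h=1$ then $\gamma\ge2z_h\sinh(4r)-r\ge r$.

Flipping $\nu_h$ affects only group $h$. It leaves $\theta_1\theta_2$ unchanged and changes the other two products by $O(r^2)$. All values of $P_\theta$ are at least $1/16$, so the Kullback–Leibler divergence between the two laws of the data is $O(mr^4/k)=O(c_1^4)$. For small $c_1$, flipping $\nu_h$ thus changes each $\mathbb E\psi_i$ by at most $1/2$.

By (16), the excess risks on a question of group $h$ under these two values of $\nu$ sum to at least $3r/32$. Averaging over $\nu$ and over the questions, as in Assouad's method [16], gives minimax regret at least $3r/64$. Since $k\ge\frac14\min\{K,m^{1/5}\}$, the two constructions together prove the theorem. ∎

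### F. Proofs of Theorem 2 and Theorem 4

Each estimator in these theorems either defers on all questions or uses majority vote on all questions. For each of these two rules, the fraction of errors differs from the error probability by at most $1/(2\sqrt m)$ in expected absolute value. By (15),

$$\operatorname{Reg}=\tfrac14|\gamma|\;\mathbb P(\text{the worse rule is chosen})+O(m^{-1/2}).\tag{17}$$

*Proof of Theorem 2(a).* Under $P_\theta$, the product $y_1y_2$ has mean $\mu=\theta_1\theta_2$. Given $y_1y_2=\pm1$, the product $y_1y_3$ has mean

$$\mu_\pm=\frac{\theta_3(\theta_1\pm\theta_2)}{1\pm\theta_1\theta_2}.$$

Up to a constant, the marginal likelihood is the product of three Bernoulli likelihoods in $\mu,\mu_+,\mu_-$. The order constraint forces $\mu_-\ge0$.

Let $\widehat\mu,\widehat\mu_+,\widehat\mu_-$ be the corresponding empirical means. At the true parameter, $\widehat\mu\to\theta_1\theta_2\in(0,1)$ in probability. The products $y_{i1}y_{i3}$ are independent fair signs, independent of all the $y_{i1}y_{i2}$. Hence the event

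$$0<\widehat\mu<1,\qquad\widehat\mu_-<0<\widehat\mu_+\le\widehat\mu$$

has probability tending to $1/4$.

On this event, the unique maximizer subject only to $\mu_-\ge0$ is $(\widehat\mu,\widehat\mu_+,0)$. It corresponds to the reliabilities

$$\Big(\sqrt{\widehat\mu},\ \sqrt{\widehat\mu},\ \frac{\widehat\mu_+(1+\widehat\mu)}{2\sqrt{\widehat\mu}}\Big).$$

These are ordered, so they are the marginal MLE. Their value of $\gamma$ is negative, so majority vote is chosen. The true value is $\gamma=\theta_1-\theta_2>0$, and (17) gives the claim. ∎

*Proof of Theorem 2(b).* In our notation, Algorithm 1 of [12] computes an empirical correlation $\widetilde\alpha$ between the non-experts, and another, $\widetilde\beta$, between the expert and a non-expert. It estimates the low reliability by $\sqrt{\max\{\widetilde\alpha,0\}}$. It estimates the high reliability by $\widetilde\beta$ divided by this number, capped at one. If the estimates are out of order, it replaces both by their average.

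When $0<\widetilde\beta<\widetilde\alpha<1$, the final estimates are equal and lie in $(0,1)$, so majority vote is chosen. At $(\theta_1,0,0)$, the two correlations are independent averages of equally many fair signs, with or without sample splitting. This event therefore has probability tending to $1/8$. Apply (17) with $\gamma=\theta_1$. ∎

*Proof of Theorem 4.* Here $\theta=(\theta_1,\theta_2,\theta_2)$. The statistics $\widehat\alpha$ and $\widehat\beta$ have means $\alpha=\theta_2^2$ and $\beta=\theta_1\theta_2$, and

$$2\alpha-\beta(1+\alpha)=-\theta_2\gamma .$$

Let $\zeta=\sqrt{2\log m/m}$. By Hoeffding's inequality, with probability at least $1-4/m$ both statistics are within $\zeta$ of their means. The test statistic is then within $5\zeta$ of $-\theta_2\gamma$.

On this event, majority vote is chosen only if $\gamma<0$, when it is the better rule. If the estimator defers although $\gamma<0$, then $\theta_2|\gamma|\le10\zeta$. In that case $|\gamma|\le2\theta_2-\theta_1\le\theta_2$, so $|\gamma|\le\sqrt{10\zeta}$. The claim follows from (17). ∎

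## V. Conclusion

A ranking of the evaluators is asymptotically as useful as their exact accuracies, whatever the assignment. The worst-case price of knowing only the ranking is $\min\{(K/m)^{1/4},m^{-1/5}\}$ up to logarithmic factors. Our estimator attains it by deferring to the top evaluator when the evidence for overruling them is weak. The marginal MLE and the plug-in estimator lack this safeguard, and can suffer constant regret.

We have not optimized the power of the logarithm or the running time in Theorem 3, and Theorem 1 shows that the logarithm cannot be removed entirely. The minimax regret of each individual assignment remains open, as do extensions to imperfect rankings and to questions of unequal difficulty.
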